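# Multiclass Classification with Separately Trained Potential Functions: Minimax Rates and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A potential function rule builds one potential per class, from the observations of that class alone, and predicts the class of largest potential. We determine what this separation costs when the posterior probabilities on $\mathbb R^d$ are Hölder of order $\beta$ and the marginal density, which need not be smooth, is bounded above and below on an unknown regular support. With $n$ observations, no sum of point potentials has worst-case excess error of smaller order than $n^{-2/(4+d)}$. A nonlinear class potential, tuned to $n$ and $\beta$, attains the minimax order $n^{-\beta/(2\beta+d)}$ for every $\beta$. When $\beta$ is unknown, separation has a polynomial price. The worst-case excess errors of any separately trained rule satisfy $R_{\beta'}R_\beta^{1+d/\beta}\ge c/n$, and a rule using one shared random number attains this trade-off up to constants. This determines all attainable rate exponents in the absence of a margin condition. In particular, no separately trained rule is minimax for two values of $\beta$. Among rules whose exponent tends to $1/2$ as $\beta\to\infty$, the best exponent is $\beta/(2\beta+2d)$.

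*Keywords:* Multiclass classification, potential function rules, generative classifiers, minimax rates, adaptation, model selection

## 1. Introduction

The potential of a collection of electric charges can be computed without knowing where any other charges lie. The classifiers that Aizerman, Braverman, and Rozonoer [1] modeled on electrostatics have the same property when all charges are equal. Each class generates its own potential, and the classes meet only when their potentials are compared at a new observation. Teng, Chen, and Dang [17] identified this as a main advantage of *potential function rules* (PFRs), since a class can be added or removed without retraining the others. They then asked how to select a PFR that generalizes well.

In this paper, we ask how well any classifier with this property can generalize. We answer the question in the standard smoothness model of nonparametric classification, for both known and unknown smoothness. We first review the most closely related work. General background can be found in [4].

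### *1.1. Plug-In Decisions and Rates of Convergence*

When the class densities are smooth, it is natural to estimate them separately and compare the estimates. Marron [14] and Hall and Kang [8] studied the resulting rates.

However, the Bayes decision depends only on the posterior probabilities, and these can be smooth when the class densities are not. For posteriors of smoothness $\beta$, the minimax excess error has order $n^{-\beta/(2\beta+d)}$ [20]. Audibert and Tsybakov [2] obtained the faster order $n^{-(1+\alpha)\beta/(2\beta+d)}$ under a strong density assumption and a margin condition of exponent $\alpha$. For two classes, they proved it optimal when $\alpha\beta\le d$.

Their classifier uses local polynomial regression on the pooled observations of all classes. Pooling is how it removes the bias caused by an uneven marginal density [6]. For smoothness at most one, no such correction is needed, and a ratio of local counts suffices; see Kpotufe [10]. Beyond that range, the usual advice is to estimate the posterior or the density ratio directly [15, 19]. We know of no earlier separately trained classifier that attains the minimax rate for every $\beta$ without smoothness of the marginal.

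### *1.2. Classifier Selection and Adaptation*

The best bandwidth depends on $\beta$, which is rarely known. Validation, Lepski's method [11], and the margin criterion of [17] all select it by examining the classes together. Adding a class may then change every potential. It is therefore natural to ask whether the selection can also be done separately.

Limits on adaptation are known in other settings. Examples are the constrained risk inequality of Brown and Low [3] for pointwise estimation and the results of Szabó and van Zanten [16] under communication constraints. The constraint here is different: each class may output an arbitrarily complicated function, but the functions can only be compared pointwise.

### *1.3. A Timeline of Class-by-Class Learning*

Goldberg [7] formalized learning with one discriminant function per class in the PAC model. Long, Servedio, and Simon [13] then constructed a problem that can be learned discriminatively but not generatively. Later, Zheng, Achanta, and Benjamini [21] used the same separation property to extrapolate accuracy to larger numbers of classes. These works do not treat nonparametric rates.

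### *1.4. An Overview of the Article*

Throughout, the posteriors are Hölder smooth, the marginal satisfies the strong density assumption, and $n$ is known. Our contributions are the following.

- *A limit on all PFRs.* No point potential gives a worst-case rate faster than $n^{-2/(4+d)}$, however smooth the posteriors are.

- *A minimax class potential.* For known $\beta$, a nonlinear potential computed from one class at a time attains the rates of [2].

- *The exact price of adaptation.* Without a margin condition, we prove matching upper and lower bounds on the trade-off between smoothness levels. The upper bound uses one random number shared by the classes.

Section 2 introduces the model and treats PFRs. Section 3 constructs the new potential. Section 4 presents the adaptation bounds, and Section 5 applies them to classifier selection. Section 6 concludes.

## 2. Potential Function Rules and Class-wise Rules

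### *2.1. The Model*

Let $(x_1,z_1),\dots,(x_n,z_n)$ be an i.i.d. sample from a distribution $F$ on $\mathbb R^d\times\{1,\dots,K\}$, where $K\ge2$. Let $\mathcal S_k$ denote the observations with label $k$. Write
$$\eta_k(x)=\Pr(z=k\mid x),\qquad g_k(x)=\max_l\eta_l(x)-\eta_k(x).$$
The expected error of a trained classifier $f$ exceeds the Bayes error by $\mathcal E(f)=\mathbb E\,g_{f(x)}(x)$.

**Definition 1 (Class-wise Rule).** *A class-wise rule has the form*
$$f(x)=\operatorname*{argmax}_k\ \phi_k(x,\mathcal S_k,\omega),$$
*with ties going to the smallest index. The $\phi_k$ are arbitrary measurable real functions, which may depend on $n$. The random seed $\omega$ is shared by the classes and independent of the data.*

Let $B(x,t)=x+[-t,t]^d$. We denote by $\mathcal F_\beta$ the set of distributions satisfying two conditions.

- **(D)** The marginal density $\rho$ vanishes outside a compact set $A$ and satisfies $\rho_{\min}\le\rho\le\rho_{\max}$ on $A$. Moreover, $\operatorname{vol}(A\cap B(x,t))\ge c_0(2t)^d$ for all $x\in A$ and $0<t\le t_0$.

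- **(H)** Each $\eta_k$ extends from $A$ to a function on $\mathbb R^d$ whose Hölder norm of order $\beta$ is at most $L$. That is, its partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

Condition (D) is the strong density assumption of [2], written with cubes. Neither $A$ nor $\rho$ is known. We fix positive constants with $\rho_{\min}\le1/2$, $\rho_{\max}\ge3/2$, $c_0\le2^{-d}$, $t_0\le1$, and $L\ge1$. The model then allows every density on $[0,1]^d$ with values in $[1/2,3/2]$. The worst-case excess error is
$$R_\beta(f)=\sup_{F\in\mathcal F_\beta}\mathcal E(f).$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$, $K$, the constants of the model, and the smoothness, degree, and margin parameters in a statement. They do not depend on $n$, $F$, $x$, or the tuning parameters $h$ and $\varepsilon$ below.

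### *2.2. A Limit on Sums of Point Potentials*

A PFR [17] is the class-wise rule with potentials
$$\phi_k(x)=\frac1n\sum_{y\in\mathcal S_k}\psi(x,y).\tag{1}$$

**Theorem 1.** *For every $\beta>0$ there is $c>0$ such that the following holds for all sufficiently large $n$. Every rule of the form (1), with any measurable real $\psi$ that may depend on $n$, satisfies*
$$R_\beta(f)\ge c\,n^{-2/(4+d)}.$$

The proof is in the Appendix. The theorem allows signed and unbounded point potentials, so it covers higher-order kernels and the sinc potential of [17]. None of them is minimax for $\beta>2$.

## 3. Tilted Potential Function Rules

### *3.1. A Potential Invariant under Polynomial Tilts*

Suppose that $\eta_k(x)$ is bounded away from zero. In a window of width $h$ around $x$, the observations of class $k$ have intensity
$$\eta_k(x+hu)\rho(x+hu)=\eta_k(x)\,e^{q_k(u)+O(h^\beta)}\rho(x+hu),$$
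where $q_k$ is a polynomial with $q_k(0)=0$. The rough factor $\rho$ is common to all classes. We therefore look for a stable functional that is homogeneous of degree one and unaffected by the tilt $e^{q_k}$. Its value will be close to $\eta_k(x)$ times an unknown factor, and that factor will be the same for all classes.

Fix an integer $r\ge1$ and let $W=[-1,1]^d$. Let $\mathcal P$ be the space of polynomials of degree at most $r$ that vanish at the origin, with norm $\|p\|=\max_W|p|$. Divide $W$ into $m^d$ congruent cubic cells.

For a finite measure $\nu$ on $W$, let $Z(\nu)$ be its total mass and $Q(\nu)$ its $\kappa$-th largest cell mass, where $\kappa=\lceil c_0m^d/2\rceil$. Define
$$\Psi(\nu)=\frac{Q(\nu)^{M+1}}{Z(\nu)^M},\qquad \Phi(\nu)=\max_{p\in\mathcal P,\ \|p\|\le T}\Psi(e^p\nu),\tag{2}$$
with $\Psi(0)=0$. The constants $m,M,T$ are chosen in Lemma 2. They depend only on $d,r,c_0,\rho_{\min},\rho_{\max}$.

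A large tilt concentrates the measure in few cells and makes $\Psi$ small. Under (D), the maximum in (2) is therefore attained well inside the constraint, and a small tilt of $\nu$ merely moves the maximizer.

**Definition 2 (Tilted Class Potential).** *For a bandwidth $h>0$, the tilted potential of class $k$ at $x$ is $\phi_k^h(x)=\Phi(\hat\nu_k)$, where*
$$\hat\nu_k=\frac1{nh^d}\sum_{y\in\mathcal S_k\cap B(x,h)}\delta_{(y-x)/h}.$$
*The corresponding class-wise rule is denoted by $f_h$.*

Exponential tilts are a familiar tool in density estimation [5, 12]. Their role here is different, since $\phi_k^h$ need not approximate the density of class $k$.

### *3.2. The Generalization Performance*

The margin condition with exponent $\alpha\ge0$ is
$$\Pr[0<g_k(x)\le t]\le C_0t^\alpha\quad\text{for all }k\text{ and all }t>0.\tag{3}$$
It holds automatically with $\alpha=0$ and $C_0=1$.

**Theorem 2.** *Let $0<\beta\le r+1$. For every $F\in\mathcal F_\beta$ satisfying (3) and every $h>0$,*
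$$\mathcal E(f_h)\le C\big(h^\beta+(nh^d)^{-1/2}\big)^{1+\alpha}.$$
*In particular, $h=n^{-1/(2\beta+d)}$ gives $\mathcal E(f_h)\le Cn^{-(1+\alpha)\beta/(2\beta+d)}$.*

The proof is in the Appendix. This is the rate of the jointly trained classifier of [2], with no logarithmic loss. Every class uses the same deterministic formula, and the formula does not involve the number of classes.

## 4. The Price of Adaptation

### *4.1. A Ladder of Rounded Potentials*

To cover several values of $\beta$, we compare the classes first at a small bandwidth and with low precision. If the comparison is a tie, we move to a larger bandwidth and a higher precision. This is a lexicographic comparison, so it needs no exchange of data.

The use of a sequence of bandwidths follows Lepski [11]. Rounding on a shared, randomly shifted grid is a standard device for making independent estimates agree [9].

**Definition 3 (Ladder Rule).** *Let $0<\varepsilon\le1$, and let the shared seed $U$ be uniform on $[0,1)$. For $j=0,\dots,J=\lceil\log_2(1/\varepsilon)\rceil$, set*
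$$H_j=2^{-j},\qquad h_j=(n\varepsilon H_j)^{-1/d},\qquad N_{k,j}(x)=\big\lfloor \phi_k^{h_j}(x)/H_j+U\big\rfloor .$$
*The rule $f^\varepsilon$ predicts the class whose vector $(N_{k,0}(x),\dots,N_{k,J}(x))$ is lexicographically largest.*

The entries are nonnegative integers with a deterministic upper bound. Reading them as digits in a large base gives a real potential, so $f^\varepsilon$ is class-wise.

**Theorem 3.** *For every $0<\varepsilon\le1$, the ladder rule satisfies, simultaneously for all $0<\beta\le r+1$,*
$$R_\beta(f^\varepsilon)\le C\big(\varepsilon+(n\varepsilon)^{-\beta/(\beta+d)}\big).$$

The proof is in the Appendix. The gain comes from the rounding. Noise of size $\sigma$ rarely reverses a comparison unless the posterior gap is $O(\sigma)$. After rounding to precision $H$, it does so with probability only $O(\sigma/H)$. Its cost thus falls from $\sigma$ to $\sigma^2/H$.

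### *4.2. A Lower Bound for All Class-wise Rules*

**Theorem 4.** *For all $\beta,\beta'>0$ there is $c>0$ such that, for every $n$ and every class-wise rule $f$,*
$$R_{\beta'}(f)\,R_\beta(f)^{1+d/\beta}\ge\frac cn.\tag{4}$$
*This remains true if every potential may also depend on the sizes of all the classes.*

The proof is in the Appendix. It arranges classification problems in a cycle, around which correct decisions would force a quantile of the potential to increase strictly.

Theorems 3 and 4 match. Let $\beta<\beta'\le r+1$, and let $\varepsilon$ lie between the two minimax rates $n^{-\beta'/(2\beta'+d)}$ and $n^{-\beta/(2\beta+d)}$. Then
$$R_{\beta'}(f^\varepsilon)\le C\varepsilon,\qquad R_\beta(f^\varepsilon)\le C(n\varepsilon)^{-\beta/(\beta+d)},$$
so (4) is an equality up to constants over this whole range.

## 5. Attainable Rates and Classifier Selection

For a sequence of rules $(f_n)$, define its rate exponent by
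$$e(\beta)=\liminf_{n\to\infty}\frac{-\log R_\beta(f_n)}{\log n}.$$
For $0\le\theta\le1/2$, let
$$e_\theta(\beta)=\min\Big\{\theta,\ \frac{(1-\theta)\beta}{\beta+d}\Big\}.$$

**Corollary 1.** *Every sequence of class-wise rules has $e\le e_\theta$, where $\theta=\sup_\beta e(\beta)\le1/2$. Conversely, for every $\theta\in(0,1/2]$, some sequence of class-wise rules has $e(\beta)\ge e_\theta(\beta)$ for all $\beta>0$.*

For $0<\theta<1/2$, the curve $e_\theta$ touches the minimax exponent $\beta/(2\beta+d)$ at exactly one point. A class-wise rule that is minimax at one smoothness level gains nothing from further smoothness, and it is polynomially suboptimal at every lower level. At the endpoint,
$$e_{1/2}(\beta)=\frac{\beta}{2\beta+2d}.$$
So a rule that approaches the parametric rate on very smooth problems behaves, at best, as though the dimension were doubled.

Selecting a single number jointly removes the loss.

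**Corollary 2.** *Let $n\ge4$. Build the rules $f_h$ on half of the sample for $h=2^{-j}$, $0\le j\le\log_2n$. Let $\hat f$ be the one with the fewest errors on the other half. Then $R_\beta(\hat f)\le Cn^{-\beta/(2\beta+d)}$ for all $0<\beta\le r+1$.*

Both corollaries are proved in the Appendix. They support the division of work used in [17], where the potentials are built separately and a common bandwidth is selected jointly. With tilted potentials, this suffices for minimax adaptation on any bounded range of smoothness. Some joint step is also necessary.

## 6. Conclusions

We determined the cost of training class potentials separately, for Hölder posteriors under the strong density assumption. For known smoothness there is no loss in rate, although sums of point potentials must be abandoned when $\beta>2$. For unknown smoothness the loss is polynomial and is described exactly by (4).

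The results concern rates. The constants in (2) are not optimized, and we make no claim about practical performance. We have not determined the adaptation trade-off for $\alpha>0$, or the class-wise rates without (D).

## Appendix A.

The proof of Theorem 1 uses the following lemma, which handles heavy-tailed point potentials.

**Lemma 1.** *There is an absolute constant $c_*>0$ such that the following holds for large $n$. Let $u$ be a measurable real function on $[0,1]^d$. Suppose that $|u|\ge a>0$ on a set $B$ of volume $1/n$, and $|u|\le a$ off $B$. Put $\tilde u=u1_{B^c}$. Let $(y_i,s_i)\in[0,1]^d\times\{\pm1\}$ be i.i.d. with density $(\rho(y)+s\Delta(y))/2$, where $1/2\le\rho\le3/2$ and $|\Delta|\le\rho/2$. Then*
$$\int\tilde u\Delta\le c_*\frac{\|\tilde u\|_2}{\sqrt n}\quad\Longrightarrow\quad\Pr\Big[\sum_{i=1}^ns_iu(y_i)<0\Big]\ge c_*.$$

**Proof:** Put $v=\sqrt n\|\tilde u\|_2$. The set $B$ has probability between $1/(2n)$ and $3/(2n)$. Given $y_i$, each sign has probability at least $1/4$. So for each fixed $l\ge0$, with probability bounded below, exactly $l$ points fall in $B$ and each of them contributes at most $-a$.

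Condition on this event, and let $Y$ be the sum of the other $n-l$ terms. These terms are i.i.d. and bounded by $a$. We have $\mathbb EY\le2c_*v$. Since $\operatorname{Var}(s_i\mid y_i)\ge3/4$, we also have $cv^2\le\operatorname{Var}Y\le Cv^2$.

If $a\le v$, take $l=0$. The fourth central moment of $Y$ is at most $Cv^4$, so Hölder's inequality gives
$$\mathbb E(Y-\mathbb EY)_-=\tfrac12\mathbb E|Y-\mathbb EY|\ge cv.$$
By the Paley–Zygmund inequality, $Y\le\mathbb EY-cv/2$ with probability bounded below. For small $c_*$, this implies $Y<0$.

If $a>v$, Chebyshev's inequality gives $Y\le Cv$ with probability at least $1/2$. Take a fixed $l>C$. The full sum is then at most $Cv-la<0$. □

**Proof of Theorem 1:** We use the distributions of Lemma 1, with $s=+1$ for class 1 and $s=-1$ for class 2. The other classes are empty. The excess error is at least
$$\int|\Delta(x)|\Pr[f(x)\text{ is not a Bayes class}]\,dx.$$
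Let $R>0$ be any upper bound on $R_\beta(f)$. We may assume that $R$ is smaller than a fixed constant.

For each $x$, let $u=\psi(x,\cdot)$, and let $B$ be a set of volume $1/n$ on which $|u|$ is largest. Ties are split by the first coordinate. Write $\tilde u_x$ for the truncated function.

*Step 1: constant posteriors.* Take $\rho=1$ and $\Delta=\pm4R/c_*$. Let $G$ be the set of $x$ at which the probability of a non-Bayes decision is below $c_*$ in both problems. By Markov's inequality, $\operatorname{vol}G\ge1/2$.

If the threshold $a$ is zero, all potentials vanish with probability bounded below, and class 1 is then predicted. After decreasing $c_*$ if necessary, such an $x$ is not in $G$. Lemma 1 therefore applies on $G$ and gives
$$\int\tilde u_x>\frac{c\|\tilde u_x\|_2}{R\sqrt n}.$$
For $x\in G$ and $j\in\mathbb Z^d$, define
$$u_x=\frac{\tilde u_x}{\int\tilde u_x},\qquad a_x(j)=\int u_x(y)e^{2\pi i\,j\cdot(y-x)}dy.$$
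Then $a_x(0)=1$, and Bessel's inequality gives
$$\sum_j|a_x(j)|^2\le CnR^2.\tag{A.1}$$

*Step 2: oscillating marginals.* Fix $j$ and a coordinate $l$. Let $\rho$ be one of
$$1,\qquad 1+\tfrac12\cos(2\pi j\cdot y),\qquad 1+\tfrac12\sin(2\pi j\cdot y),$$
using only $\rho=1$ when $j=0$. Let $\chi(y)$ be $\cos2\pi y_l$ or $\sin2\pi y_l$. For a small constant $c'$, the distribution with $\Delta=c'\rho(\chi-t)$ belongs to $\mathcal F_\beta$ for all $t\in[-2,2]$.

Put $D_x=\int u_x\rho\,(\chi-\chi(x))$. Then
$$\int u_x\Delta=c'\Big(D_x+(\chi(x)-t)\int u_x\rho\Big),\qquad\Big|\int u_x\rho\Big|\le1+|a_x(j)|.$$
Suppose that $\chi(x)-t$ has sign opposite to $D_x$ and absolute value at most
$$b_x=\min\Big\{1,\frac{|D_x|}{1+|a_x(j)|}\Big\}.$$
Then $\Delta(x)\int u_x\Delta\le0$. By Lemma 1, or its reflection under $s\mapsto-s$, the decision at $x$ is wrong with probability at least $c_*$. Integrating the excess error over $t$ yields $\int_Gb_x^2\,dx\le CR$.

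Expanding the exponentials shows that $|a_x(j+e_l)-a_x(j)|$ is at most a constant times the sum of $|D_x|$ over the above choices of $(\rho,\chi)$. By the Cauchy–Schwarz inequality,
$$\int_G\min\Big\{1,\frac{|a_x(j+e_l)-a_x(j)|}{1+|a_x(j)|}\Big\}dx\le C\sqrt R.\tag{A.2}$$

*Step 3: counting frequencies.* Let $N=\lfloor c''/\sqrt R\rfloor$ with $c''$ small. Join any $j\in\{0,\dots,N\}^d$ to the origin by an increasing lattice path of at most $dN$ steps. By (A.2) and Markov's inequality, the integrands along this path sum to at most $1/5$ on a subset of $G$ of volume at least $1/4$.

On that subset, induction along the path gives $|a_x(j)-1|\le\frac52\cdot\frac15=\frac12$. Hence $\int_G|a_x(j)|^2dx\ge1/16$. Summing over $j$ and using (A.1), we obtain $cR^{-d/2}\le nR^2$, which is the claim. □

The next two lemmas are used for Theorems 2 and 3. For $x\in A$ and $h\le t_0$, let $\mu$ be the measure on $W$ with density $\rho(x+hu)$.

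**Lemma 2.** *The constants $m,M,T$ can be chosen, depending only on $d,r,c_0,\rho_{\min},\rho_{\max}$, so that every such $\mu$ satisfies $c\le\Phi(\mu)\le C$ and*
$$\Phi(e^q\mu)=\Phi(\mu)\quad\text{for all }q\in\mathcal P\text{ with }\|q\|\le1.$$

**Proof:** There is $\gamma>0$ such that
$$\operatorname{vol}\{u\in W:|P(u)-s|\le3\gamma\}\le 2^dc_0/8\tag{A.3}$$
for all real $s$ and all $P\in\mathcal P$ with $\|P\|=1$. Otherwise, compactness would give a nonconstant polynomial with a level set of positive volume.

Choose $m\ge16d/c_0$ so large that every such $P$ changes by at most $\gamma$ between points of $W$ at sup-distance at most $2/m$. Put $M=2/\gamma$.

Let $G=(A-x)/h$. This set is closed and contains the origin. It satisfies $\operatorname{vol}(G\cap B(u,t))\ge c_0(2t)^d$ for $u\in G$ and $t\le1$. Since $G$ fills at least a fraction $c_0$ of $W$, at least $\kappa$ cells have at least a fraction $c_0/2$ of their volume in $G$. Thus $Q(\mu)\ge c$, and so $\Psi(\mu)\ge c$. For every finite measure $\nu$ we also have
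$$\Phi(\nu)\le e^TZ(\nu).\tag{A.4}$$

Now fix $P\in\mathcal P$ with $\|P\|=1$, and let $t>0$. Let $s\le1$ be the maximum of $P$ on $G\cap[-1+2/m,1-2/m]^d$, attained at $u_0$. The cube $B(u_0,2/m)$ lies in $W$, and $P\ge s-\gamma$ on it. Hence
$$Z(e^{tP}\mu)\ge\rho_{\min}c_0(4/m)^de^{t(s-\gamma)}.$$

At most $c_0m^d/8$ cells touch the boundary of $W$. Any other cell that contains a point of $G$ with $P>s-2\gamma$ lies in the set in (A.3), so there are at most $c_0m^d/8$ of these. Together they number fewer than $\kappa$. Therefore
$$Q(e^{tP}\mu)\le\rho_{\max}(2/m)^de^{t(s-2\gamma)}.$$
It follows that $\Psi(e^{tP}\mu)\le Ce^{t(s-M\gamma)}\le Ce^{-t}$, with $C$ independent of $T$.

Choose $T>1$ so that $\Psi(e^p\mu)<\Psi(\mu)$ whenever $\|p\|\ge T-1$. If $\|q\|\le1$, the set $\{p+q:\|p\|\le T\}$ contains the ball of radius $T-1$. So $\Phi(e^q\mu)$ and $\Phi(\mu)$ both equal the maximum of $\Psi(e^p\mu)$ over that ball. □

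**Lemma 3.** *Let $\beta\le r+1$. There are constants $c_1\in(0,1/2]$ and $C_1$ with the following property. Let $F\in\mathcal F_\beta$ and $x\in A$. Let $k^*$ be a Bayes class at $x$, and suppose that $g=g_k(x)\ge C_1h^\beta$. Put $\sigma=(nh^d)^{-1/2}$. Then*
$$\phi^h_{k^*}(x)-\phi^h_k(x)\ge2c_1g-\xi,$$
*where $\xi\ge0$ satisfies $\Pr[\xi\ge t]\le Ce^{-ct^2/\sigma^2}$ for $0<t\le1$.*

**Proof:** Since $g\le1$, taking $C_1$ large makes $h$ smaller than any required constant. The measure $\nu_l=\mathbb E\hat\nu_l$ has density $\eta_l(x+hu)$ with respect to $\mu$.

*Bias.* Fix a small constant $\tau\le1/K$. Take $h$ so small that each $\eta_l$ stays within $\tau/2$ of $\eta_l(x)$ on $B(x,h)$.

If $\eta_l(x)<\tau$, then (A.4) and Lemma 2 give
$$\Phi(\nu_l)\le2\tau e^TZ(\mu)\le\Phi(\mu)/(2K),$$
provided $\tau$ is small enough.

If $\eta_l(x)\ge\tau$, then $\log\eta_l$ has bounded Hölder norm on $B(x,h)$. Taylor's theorem gives
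$$\log\eta_l(x+hu)=\log\eta_l(x)+q(u)+O(h^\beta)$$
uniformly on $W$, with $q\in\mathcal P$ and $\|q\|\le Ch\le1$. Multiplying a measure by a function with values in $[e^{-\delta},e^\delta]$ changes $\Phi$ by a factor of at most $e^{(2M+1)\delta}$. By homogeneity and Lemma 2,
$$|\Phi(\nu_l)-\eta_l(x)\Phi(\mu)|\le Ch^\beta.$$

Since $\eta_{k^*}(x)\ge1/K$, both cases for class $k$ give
$$\Phi(\nu_{k^*})-\Phi(\nu_k)\ge\frac{\Phi(\mu)\,g}{2K}-Ch^\beta\ge2c_1g,$$
for suitable $c_1$ and $C_1$.

*Fluctuation.* Put $\xi=\sum_{l\in\{k,k^*\}}|\Phi(\hat\nu_l)-\Phi(\nu_l)|$. Order statistics are Lipschitz in the sup-norm [17, Lemma 1], and $Q^{M+1}/Z^M$ is Lipschitz on the cone $0\le Q\le Z$. So $\Psi$ is Lipschitz in the cell masses.

For $\|p\|\le T$, the power series $e^{p(u)}=\sum_sa_su^s$, indexed by multi-indices $s$, satisfies $\sum_s2^{|s|}|a_s|\le C$. Consequently,
$$\xi\le C\sup_{l,I,s}\ 2^{-|s|}\Big|\int_Iu^s\,d(\hat\nu_l-\nu_l)\Big|,$$
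where $I$ ranges over the cells.

Each $\int_Iu^sd\hat\nu_l$ is $(nh^d)^{-1}$ times a sum of $n$ independent variables. These are bounded by 1 and have second moments at most $Ch^d$. By Bernstein's inequality, a deviation of size $y$ has probability at most $2\exp(-c\sigma^{-2}y^2/(1+y))$. A union bound gives, for $t\le1$,
$$\Pr[\xi\ge t]\le C\sum_{i\ge0}(i+1)^d\exp(-c2^it^2/\sigma^2).$$
This has the required form when $t\ge\sigma$. For $t<\sigma$, the claim follows by enlarging $C$. □

**Proof of Theorem 2:** Let $\lambda=h^\beta+(nh^d)^{-1/2}$. By Lemma 3,
$$\Pr[f_h(x)=k]\le Ce^{-cg_k(x)^2/\lambda^2}$$
when $g_k(x)\ge C_1\lambda$. For smaller gaps, the same bound holds after enlarging $C$. Therefore
$$g_k(x)\Pr[f_h(x)=k]\le C\lambda\,e^{-cg_k(x)^2/(2\lambda^2)}\,1\{g_k(x)>0\}.$$
Integrate over the sets $\{i\lambda<g_k\le(i+1)\lambda\}$ and apply (3). This gives
$$\mathcal E(f_h)\le C\lambda\sum_{i\ge0}e^{-ci^2/2}\big((i+1)\lambda\big)^\alpha\le C\lambda^{1+\alpha}.\qquad\square$$

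**Proof of Theorem 3:** Let $\lambda=\varepsilon+(n\varepsilon)^{-\beta/(\beta+d)}$. Fix $x\in A$, a Bayes class $k^*$, and a class $k$ with gap $g=g_k(x)$. It suffices to prove $g\Pr[f^\varepsilon(x)=k]\le C\lambda$. We may assume that $g\ge C_2\lambda$ for a large constant $C_2$.

Let $j^*$ be the first index with $H_{j^*}\le c_1g$. Then $j^*\le J$ and $H_{j^*}>c_1g/2$. For $j\le j^*$,
$$h_j^\beta\le(n\varepsilon c_1g/2)^{-\beta/d}\le g/C_1,$$
by the choice of $C_2$. So Lemma 3 applies at all these levels, with $\sigma_j^2=\varepsilon H_j$ and fluctuations $\xi_j$.

If $k$ is predicted, then either $N_{k,j^*}=N_{k^*,j^*}$, or $N_{k,j}>N_{k^*,j}$ for some $j\le j^*$.

In the first case, the two potentials at level $j^*$ differ by less than $H_{j^*}\le c_1g$. This forces $\xi_{j^*}\ge c_1g$. Since $\sigma_{j^*}^2\le c_1\varepsilon g$, the probability is at most $Ce^{-cg/\varepsilon}$.

For the second case, averaging over $U$ gives
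$$\Pr[N_{k,j}>N_{k^*,j}\mid\text{data}]=\min\Big\{1,\frac{(\phi_k^{h_j}-\phi_{k^*}^{h_j})_+}{H_j}\Big\}\le\frac{\min\{1,\xi_j\}}{H_j}\,1\{\xi_j>2c_1g\}.$$
Integrating the tail bound of Lemma 3 shows that the expectation is at most $C(\sigma_j/H_j)e^{-cg^2/\sigma_j^2}$.

Because $\sigma_j^2/H_j=\varepsilon$, we conclude that
$$g\Pr[f^\varepsilon(x)=k]\le Cge^{-cg/\varepsilon}+C\varepsilon\sum_{j\le j^*}\frac g{\sigma_j}e^{-cg^2/\sigma_j^2}\le C\varepsilon.$$
The last sum is bounded because the numbers $g/\sigma_j$ form a geometric progression of ratio $\sqrt2$. □

**Proof of Theorem 4:** Write $R=R_\beta(f)$ and $R'=R_{\beta'}(f)$.

*Step 1: two families of problems.* We start from the usual array of smooth bumps [18]. Let $h$ be such that $1/(4h)$ is an integer, and divide $[0,1/4]^d$ into $N$ cubes of side $h$. Fix a $C^\infty$ function $b$ with compact support in $(0,1)^d$, such that $|b|\le1$, $\int b=0$, and $b=1$ on a small cube.

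Let $b_i$ be the rescaled copy of $b$ on the $i$-th cube, and let $E_i$ be the corresponding copy of the small cube. The volume of $E=\bigcup_iE_i$ is a positive constant. Fix also a compactly supported $C^\infty$ function $w$ with $|w|\le1$, $w=1$ on $[0,1/4]^d$, and $\int_{[0,1]^d}w=0$.

Let $J$ be an odd positive integer and let $\delta>0$ satisfy
$$J\delta\le c_3h^\beta,\qquad\delta\le c_3(nh^d)^{-1/2},\tag{A.5}$$
where $c_3$ is a small constant. For $0\le j\le J$ and $v\in V=\{0,\dots,2J-1\}^N$, define on $[0,1]^d$
$$p_{j,v}=(1+j\delta w)\Big(1+4\delta\sum_iv_ib_i\Big).$$
These are probability densities with values in $[1/2,3/2]$. We assign $p_{j,v}$ to class 1 when $j$ is even and to class 2 when $j$ is odd. In every problem below, both classes have prior $1/2$.

- The *smooth problem* $(j,v)$, for $j<J$, has class densities $p_{j,v}$ and $p_{j+1,v}$. The bump factor cancels in the posteriors, so the problem belongs to $\mathcal F_{\beta'}$ when $c_3$ is small. On $E$, we have $p_{j+1,v}-p_{j,v}\ge\delta$.

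- The *rough problem* $v$ has class densities $p_{0,v}$ and $p_{J,\bar v}$. Here $\bar v$ is obtained by adding $J$ modulo $2J$ to every coordinate of $v$. By (A.5), both densities differ from 1 by at most $Cc_3$ in the Hölder norm of order $\beta$, so the problem belongs to $\mathcal F_\beta$. On $E_i$ with $v_i\ge J$,
$$p_{0,v}-p_{J,\bar v}=3J\delta-4J\delta^2(v_i-J)\ge2J\delta.$$

Changing one coordinate of $v$ by 1 changes $p_{j,v}$ by at most $C\delta^2h^d$ in Kullback–Leibler divergence. By (A.5) and Pinsker's inequality, the corresponding samples of any size up to $n$ are within total variation distance $1/3$.

*Step 2: quantiles.* Condition on $\omega$ and on the class sizes. Their joint law is the same in all the problems. Fix $x\in E_i$. The two potentials at $x$ are now independent, and the law of each depends only on its own class density.

Let $q^-(j,v)$ and $q^+(j,v)$ be the lower $1/3$- and $2/3$-quantiles of the potential trained on $p_{j,v}$. Each quantile is tagged with its class. We order tagged values by $\prec$, comparing the values first and resolving ties in favor of class 1.

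The potential is at most $q^-$ with probability at least $1/3$, and at least $q^+$ with probability at least $1/3$. The total variation bound gives
$$q^-(j,v)\preceq q^+(j,v-e_i)\qquad\text{when }v_i\ge1.\tag{A.6}$$

Say that a problem *fails* if the conditional probability of a non-Bayes decision at $x$ is at least $1/9$. By independence, a smooth problem $(j,v)$ that does not fail satisfies
$$q^+(j,v)\prec q^-(j+1,v).\tag{A.7}$$
Likewise, a rough problem $v$ with $v_i\ge J$ that does not fail satisfies
$$q^+(J,\bar v)\prec q^-(0,v)\preceq q^+(0,v).\tag{A.8}$$

*Step 3: the cycle.* Let $v_i\ge J$. Define $v^*$ by $v_i^*=v_i$ and $v_l^*=\bar v_l$ for $l\ne i$. Then $v^{**}=v$ and $\overline{v^*}=v-Je_i$.

Attach to $v$ the smooth problems $(j,v-je_i)$ for $0\le j<J$, together with the rough problem $v^*$. If none of these fails, then (A.6)–(A.8) give
$$q^+(0,v)\prec q^+(1,v-e_i)\prec\dots\prec q^+(J,v-Je_i)\prec q^+(0,v^*).$$
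This cannot hold for both $v$ and $v^*$. So at least half of the $|V|/2$ vectors with $v_i\ge J$ have a failing problem attached.

Different vectors have differently indexed problems attached. Hence the conditional error probabilities at $x$ sum to at least $|V|/36$, where the sum runs over all smooth problems and all rough problems with $v_i\ge J$.

Remove the conditioning and integrate over $x\in E$. In a problem with class densities $p,p'$, the excess error is at least $\frac12\int|p-p'|\Pr[\text{non-Bayes decision}]$. So each of the $J|V|$ smooth problems contributes at most $2R'/\delta$, and each of the $|V|$ rough problems contributes at most $R/(J\delta)$. With $c_2=\operatorname{vol}(E)/36$, we obtain
$$\frac{2JR'}{\delta}+\frac{R}{J\delta}\ge c_2.\tag{A.9}$$

*Step 4: choice of parameters.* First apply (A.9) with $\beta'=\beta$, $J=1$, $h\asymp n^{-1/(2\beta+d)}$, and the largest $\delta$ allowed by (A.5). For every $\beta$, this gives
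$$R_\beta(f)\ge cn^{-\beta/(2\beta+d)}.\tag{A.10}$$

Return to general $\beta'$, and put $H=2R/c_2$. If $H>c_34^{-\beta}$, then $R$ is bounded below, and (4) follows from (A.10) applied to $\beta'$.

Otherwise, take the smallest admissible $h$ with $c_3h^\beta\ge H$, so that $h\asymp H^{1/\beta}$. Put $\sigma=(nh^d)^{-1/2}$. By (A.10), $\sigma\le CH$. Let $J$ be the smallest odd positive integer with $H/J\le c_3\sigma$, and let $\delta=H/J$. Then (A.5) holds, and $\delta\ge\min\{H,c_3\sigma/3\}\ge c\sigma$.

The second term of (A.9) now equals $c_2/2$. Therefore
$$R'\ge\frac{c_2\delta^2}{4H}\ge\frac{c}{nh^dH}\ge\frac{c}{nR^{1+d/\beta}}.\qquad\square$$

**Proof of Corollary 1:** Theorem 4 gives $e(\beta')+(1+d/\beta)e(\beta)\le1$. Taking $\beta'=\beta$ shows that $\theta\le1/2$. Taking the supremum over $\beta'$ shows that $e\le e_\theta$.

For the converse, use the ladder rule with $\varepsilon=n^{-\theta}$ and degree $r_n$. The rule does not depend on $\beta$ or $L$. Enumerate the pairs $(\beta,L)$ with $\beta$ rational and $L$ an integer. Let $r_n\to\infty$ so slowly that, for each such pair, the constant in Theorem 3 is eventually at most $\log n$. The exponent is then at least $e_\theta(\beta)$ for each pair.

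Any $\mathcal F_\beta$ is contained in the model of any smaller rational order, with a larger $L$. Continuity of $e_\theta$ completes the proof. □

**Proof of Corollary 2:** One candidate bandwidth is within a factor of 2 of $n^{-1/(2\beta+d)}$. By Theorem 2, its excess error is at most $Cn^{-\beta/(2\beta+d)}$. By Hoeffding's inequality and a union bound over the $O(\log n)$ candidates, selection adds at most $C\sqrt{(\log\log n)/n}$ in expectation. This is of smaller order. □
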